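\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{An Online Ensemble of Two-Branch Parity Machines\\
       Can Generalize before Its Members Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\bl}{\bar{l}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study online learning of a tree parity machine with two branches of $N$
Gaussian inputs by $K$ noninteracting students, which see the same examples
and differ only in their random initial conditions. Each update is
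proportional to the input, with an amplitude that depends on the current
example through its label and the student's fields. Under any such rule a
single student remains at chance for $(1-o(1))\frac{\pi^2}{4}N\ln N$
examples. With a suitable rule, the majority vote of $K=N^\kappa$ students,
$0<\kappa\le1$, reaches any fixed accuracy after any fraction larger than
$1-\kappa/2$ of this time, while all members are still at chance. For
symmetric rules of at most linear growth which make the initial plateau
unstable, we find the limiting learning curve of the vote on the plateau for
every $K$. Within this class the fraction $1-\kappa/2$ is optimal, and the
gain saturates at a factor of two. For $\kappa<1$, aligning and averaging the
weight vectors lowers the fraction to $1-\kappa$.
\end{abstract}

In online learning an ensemble often improves on its members without
improving on what one well designed student can do. Urbanczik \cite{Urb99}
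considered perceptrons which start from independent initial conditions and
are trained on the same sequence of examples. He showed that the majority
vote of a large ensemble is reproduced by a single student with a transformed
learning rule. Later work computed the gain of finite ensembles for
particular rules \cite{Har04,Miy04}. The argument of \cite{Urb99} replaces
the ensemble by its center of mass, and in a parity machine the center of
mass vanishes by symmetry. Adding a symmetry breaking field only shows that
nothing is learned from a number of examples proportional to the number of
weights. As pointed out in \cite{Urb99}, it says nothing about the longer
times on which this machine does learn \cite{Sim96}.

For a single network such long plateaus are well understood. Their
logarithmic length was found in \cite{Bie96}, and rigorous bounds and
diffusion limits are given in \cite{Ben21,Ben22}. For phase retrieval,
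Arnaboldi et al.\ \cite{Arn23} compute the escape time of a fixed number of
jointly trained hidden units. In these analyses generalization sets in when
some weight vector acquires a macroscopic overlap with the teacher. In batch
learning, on the other hand, averaging over states which are each almost
orthogonal to the signal can reveal it \cite{Bir20,Wei26}. Ensembles of
parity machines which interact during training have been used in neural
cryptography \cite{Sha04}.

So we ask whether the plain majority vote of independent online students can
leave the plateau while all of the students are still on it. For the parity
machine with two branches we shall prove that it can, already for $K\ll N$,
and that it then outperforms every single student rule. The ensemble is still
equivalent to one student with a transformed rule, but this student has the
privilege of starting at the teacher. To our knowledge neither this
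separation nor the learning curve of the vote has been obtained before.

An input $\xi=(\xi_1,\xi_2)$ consists of two independent standard normal
vectors in $\mathbb{R}^N$. The branches are labelled by $l=1,2$, and
$\bl=3-l$. The teacher has unit weight vectors $B_l$, fields
$y_l=B_l^T\xi_l$ and output $\tau=\sign(y_1y_2)$. Student $i$ has unit weight
vectors $J_{il}$, fields $x_{il}=J_{il}^T\xi_l$ and output
$\sigma_i=\sign(x_{i1}x_{i2})$. The initial vectors are independent and
uniform on the sphere. All students receive the same $\alpha N$ independent
examples, and at time $t=\mu/N$ they are updated by
\begin{equation}
J_{il}^{\mu+1}=\frac{J_{il}^\mu+N^{-1}f_{il}\,\xi_l^\mu}
                    {|J_{il}^\mu+N^{-1}f_{il}\,\xi_l^\mu|}\;.
\label{update}
\end{equation}
The amplitude $f_{il}$ depends on the current example only through
$(x_{i1},x_{i2},\tau)$. The order parameters are $r_{il}=B_l^TJ_{il}$ and
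$q_{ijl}=J_{il}^TJ_{jl}$ for $i\ne j$. The ensemble answers
$\sign(\sum_{i=1}^K\sigma_i)$, with ties broken at random. For $K=\infty$ the
sum is replaced by the average over the initial condition.

The generalization errors $\epsilon_{\rm s}$ of a student and
$\epsilon_{\rm e}$ of the ensemble are the probabilities of misclassifying a
new input, averaged over examples and initial conditions. A student with
overlaps $r_1,r_2$ errs with probability
$\frac12-\frac{2}{\pi^2}\arcsin r_1\arcsin r_2$. We write $H$ for the tail
function of the standard normal distribution, $C$ for positive constants, and
\[
\epsilon(b)=\frac12-\frac{2}{\pi^2}\arcsin^2\sqrt b\;,\qquad
a=\av{\tau y_1y_2}=\frac2\pi\;.
\]

We begin with the benchmark. In it the rule may also depend arbitrarily on
the past. This covers unnormalized weight vectors, and even a student who is
told its current overlaps.

\begin{theorem}\label{single}
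If $a^2\alpha\le\ln N-9\ln\ln N$, then $\epsilon_{\rm s}\to\frac12$ as
$N\to\infty$, uniformly over all single student rules.
\end{theorem}

To prove this, put $L=\ln N$ and $w=L^4/N$. Consider one step in one branch,
condition on the past, and drop the indices. Write $b=r^2$,
$\xi=xJ+\xi^\perp$, $g=B^T\xi^\perp$ and $D=|\xi^\perp|^2/N$. The new weight
vector is proportional to $J\cos\vartheta+N^{-1/2}\xi^\perp\sin\vartheta$,
where $\vartheta$ is a function of $(x_1,x_2,\tau)$. With
$k=N^{-1/2}r\sin\vartheta\cos\vartheta$, the increment of $b$ is
\[
\Delta b=\frac{2kg+(g^2/N-bD)\sin^2\vartheta}{1+(D-1)\sin^2\vartheta}\;.
\]
The event that $|g|\le L$ and $|D-1|\le L^{-2}$ fails with a probability
smaller than any power of $N$. On this event, if $b\ge w$, we have
$g^2/N\le L^{-2}b$, $|2kg|\le b$ and $b\sin^2\vartheta\ge Nk^2$. Hence
\[
\Delta b\le 2kg-(1-CL^{-2})Nk^2 .
\]
For $|k|>4L/N$ the right hand side is negative, so the inequality remains
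true if in that case we reset $k$ to zero. The right hand side is then at
most $6L|k|\le w$ in modulus.

Now let $\psi(b)=w\ln(1+e^{b/w-L^2})$. It satisfies $0<\psi'<1$ and
$\psi(b+z)-\psi(b)\le\psi'(b)\,w(e^{z/w}-1)$. Using $e^z-1\le z+z^2$ for
$|z|\le1$, we obtain
\[
\Delta\psi\le\psi'(b)\left(2kg-(1-CL^{-2})Nk^2\right).
\]
We average at fixed $(x_1,x_2,\tau)$ and maximize over $k$, which is the
variational step of Kinouchi and Caticha \cite{Kin92}. This gives
\begin{equation}
\av{\Delta\psi}\le(1+CL^{-2})N^{-1}\av{\bar g^2}+N^{-3},\qquad
\bar g=\av{g\mid x_1,x_2,\tau}.
\label{psi}
\end{equation}
If instead $b<w$, then $b+\Delta b\le4w$ on the same event. Since
$\psi(4w)\le we^{4-L^2}$, (\ref{psi}) holds in this case too.

It remains to bound $\bar g$. Let $e_l=\av{\sign y_l\mid x_l}$. Given the
fields, the label $\tau$ has probability $(1+\tau e_1e_2)/2$, and
\[
\bar g_1=\frac{\tau e_2\av{g_1\sign y_1\mid x_1}}{1+\tau e_1e_2}\;.
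\]
Since $\av{|g_1|}\le\sqrt a$, it follows that
$\av{\bar g_1^2\mid x_1,x_2}\le ae_2^2/(1-e_2^2)$. P\'olya's inequality
$(1-2H(z))^2\le1-e^{-az^2}$ \cite{Pol49}, applied with
$z=r_2x_2/\sqrt{1-b_2}$, yields for $b_2\le L^{-2}$
\[
\av{\bar g_1^2}\le a\Big(\big(1-\tfrac{2ab_2}{1-b_2}\big)^{-1/2}-1\Big)
\le(1+CL^{-2})a^2b_2\;.
\]
The same holds with the branches exchanged. Set
$\Psi=\psi(b_1)+\psi(b_2)+2wL^2$, so that $\Psi\ge b_1+b_2$ and initially
$\E\Psi\le3L^6/N$. Stop the process when some $b_l$ exceeds $L^{-2}$. Until
then $\av{\Delta\Psi}\le(1+CL^{-2})a^2\Psi/N$. By Markov's inequality the
probability of having stopped by time $\alpha$ is at most
$CL^8e^{a^2\alpha}/N\le C/L$. \done

For the ensemble we use rules which respect the symmetries of the machine,
\begin{equation}
f_{il}=\phi_t(x_{il},\tau x_{i\bl}),\qquad
\phi_t(-z_1,-z_2)=-\phi_t(z_1,z_2).
\label{rule}
\end{equation}
The function $\phi_t$ is deterministic and measurable. It may depend on $N$,
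and we take it to be constant in $t$ between updates. Only four averages over
independent standard normal $z_1,z_2$ will matter:
\[
\beta=\av{z_1\phi_t},\quad \eta=\av{z_2\phi_t},\quad m=\av{\phi_t^2},\quad
\chi=\av{\phi_t(z_1,z_2)\phi_t(z_2,z_1)}.
\]
We abbreviate $\lambda=a\eta-m/2$ and $\nu=a\eta(1+\beta)$. The rule is
called \emph{admissible} if
\[
|\phi_t(z_1,z_2)|\le C(1+|z_1|+|z_2|)\quad\mbox{and}\quad
\lambda\ge\lambda_0>0,
\]
with constants independent of $t$ and $N$. As we shall see, $\lambda$ is the
rate at which a small overlap with the teacher grows. No smoothness is
required. For instance, the least action rule \cite{Mit89}, which after a
mistake corrects the branch with the smaller field, is admissible for any
sufficiently small fixed learning rate. Bessel's inequality gives
$\beta^2+\eta^2\le m$. Hence $\lambda\le a^2/2$, with equality for the linear
rule $\phi=az_2$.

The transform of \cite{Urb99} smooths the rule with the Gaussian spread of
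the fields in the ensemble. Here this gives
$\av{\phi_t(\tx_l+z_1,\tau\tx_{\bl}+z_2)}$, and we shall need its
linearization at $\tx=0$. So let $\tx_l=\tJ_l^T\xi_l$ be the fields of an
auxiliary student, which sees the same examples and obeys
\begin{equation}
\tJ_l^{\mu+1}=e^{-(\beta+a\eta)/N}\big(\tJ_l^\mu+N^{-1}\tf_l\,\xi_l^\mu\big),
\qquad \tf_l=\beta\tx_l+\eta\tau\tx_{\bl}\;,\qquad \tJ_l^0=B_l\;.
\label{tilde}
\end{equation}
The prefactor merely fixes a convenient scale. The learning curve will be
expressed by the solution of the linear differential equations
\begin{equation}
\begin{aligned}
\tfrac{d}{dt}\rho^2&=2\lambda\rho^2+(m+a\chi)/(2N), &\rho^2(0)&=1/(2N),\\
\dot p&=(\beta^2+\eta^2-m-2\lambda)p+2\nu, &p(0)&=1,\\
\dot c&=2(\beta^2-m)c+2\eta^2\hat c+(2\eta+\chi)^2, &c(0)&=0,\\
\dot{\hat c}&=2(\beta^2-m)\hat c+2\eta^2c+(2\beta+m)^2,\quad&\hat c(0)&=0.
\end{aligned}
\label{ode}
\end{equation}
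Here $\rho$ is the typical overlap of a member with the teacher, $p$ is the
squared length of $\tJ_l$, and $c/N$ measures the noise which the members
share because they see the same examples.

For an admissible rule $|\chi|\le m$ implies that $\rho$ increases and lies
within constant factors of $N^{-1/2}\exp\int_0^t\lambda$. Further
$1\le p\le C$, because the coefficient of $p$ is at most $-2\lambda_0$ and
$\dot p=\beta^2+\eta^2+2a\beta\eta\ge0$ at $p=1$. Finally
$0\le c,\hat c\le Ct$, and $c$ is bounded away from zero for $t\ge1$ since
$2\eta+\chi\ge2\lambda_0$.

\begin{theorem}\label{vote}
Fix $\delta>0$. Let the rule be admissible, and let $\alpha\ge1$, which may
depend on $N$, satisfy $\rho^2(\alpha)\le N^{-\delta}$. Evaluate $\rho,p,c$
at time $\alpha$ and set
\begin{equation}
S=\frac{a\rho^2}{\sqrt{1/K+a^2c/N}}\;.
\label{S}
\end{equation}
Then the following holds as $N\to\infty$.

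\noindent{\rm(i)} The bound $|r_{il}|\le N^{-\delta/3}$ fails with a
probability smaller than any power of $N$. So in an ensemble of polynomial
size even the best member is at chance.

\noindent{\rm(ii)} Uniformly in $1\le K\le\infty$,
\begin{equation}
\epsilon_{\rm e}=\av{H\Big(S\,\sign(y_1y_2)
  \prod_{l=1}^2\big(y_l+\sqrt{p-1}\,z_l\big)\Big)}+o(1),
\label{curve}
\end{equation}
where $y_1,y_2,z_1,z_2$ are independent and standard normal.

\noindent{\rm(iii)} If $S\to0$, then $\epsilon_{\rm e}\to\frac12$. If
$S\to\infty$, the vote on a new input agrees with the output of $\tJ$ with
probability tending to one, and $\epsilon_{\rm e}=\epsilon(1/p)+o(1)$.
\end{theorem}

Let us first apply this to the linear rule $\phi=az_2$. From (\ref{ode}),
\[
N\rho^2=e^{a^2\alpha}-\tfrac12,\qquad p=2-e^{-a^2\alpha},\qquad
c=(2a^2+a^4/2)\alpha+O(1).
\]
Take $K=N^\kappa$ with $\kappa>0$, and $\alpha=A\frac{\pi^2}{4}\ln N$ with
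fixed $0<A<1$. By Theorem \ref{single} no single student can have learned
anything at this time. But $S=N^{A-A_{\rm c}+o(1)}$, where
\begin{equation}
A_{\rm c}=1-\tfrac12\min(\kappa,1).
\label{Ac}
\end{equation}
So the error of the vote tends to $\frac12$ for $A<A_{\rm c}$, and to
$\epsilon(\frac12)=\frac38$ for $A>A_{\rm c}$. The drop takes $O(N)$ examples
and its shape is given by (\ref{curve}).

The residual error is removed by lowering the learning rate at the end. Use
$\phi=\eta z_2$, with a small fixed $\eta$, during the last $T$ units of
time. For fixed $T$ this does not change the exponent of $S$, and for large
$T$ it brings $p$ close to $2a/(2a-\eta)$. Thus \emph{for $A_{\rm c}<A<1$ the
limiting error of the vote can be made smaller than any given positive
number, while every member is at chance.} No admissible rule does better than
(\ref{Ac}), since $\lambda\le a^2/2$ implies
$S\le CN^{-1}e^{a^2\alpha}\sqrt{\min(K,N)}$. Nor is the effect special to the
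linear rule. For any fixed, time independent admissible rule, (\ref{Ac})
gives the threshold in units of $(\ln N)/(2\lambda)$.

The idea of the proof is that $J_{il}$ consists of a small multiple
$u_i\tJ_l$ of the auxiliary student and of a remainder which is almost
orthogonal to the other remainders. The sign of $u_i$ is random, but it is
the same in both branches and cancels in the output. So each vote has a bias
of order $\rho^2$ towards the output of $\tJ$. This bias must overcome the
sampling noise $K^{-1/2}$ and the shared noise $a\sqrt{c/N}$.

To make this precise, note that $\alpha=O(\ln N)$, and set
$\omega=\rho^2+N^{-1/2}$, so that $\omega\le C\rho$. As is customary in
random matrix theory, $X\prec Y$ will mean that for each $\gamma>0$ the bound
$|X|\le N^\gamma Y$ fails with a probability smaller than any power of $N$,
uniformly in $t\le\alpha$ and in the indices. Every moment of the variables
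below is bounded by a power of $N$, so such estimates may be used under
expectations. Angular brackets denote the average over the current example,
and $X^\circ=X-\av X$. Define
\[
\tR_l=B_l^T\tJ_l,\qquad \tQ_l=|\tJ_l|^2,\qquad s_{il}=\tJ_l^TJ_{il},\qquad
u_i=\tfrac12(r_{i1}+r_{i2}),
\]
\[
h_{ijl}=(x_{il}+f_{il})(x_{jl}+f_{jl})-x_{il}x_{jl}\;.
\]
The fluctuations will be described by the linear recursions
\begin{equation}
\begin{aligned}
N\Delta U_i&=\lambda U_i+\tfrac12(y_1f_{i1}+y_2f_{i2})^\circ,
 &U_i(0)&=u_i(0),\\
N\Delta W_{ijl}&=(\beta^2-m)W_{ijl}+\eta^2W_{ij\bl}+h_{ijl}^\circ\,,\quad
 &W_{ijl}(0)&=q_{ijl}(0).
\end{aligned}
\label{UW}
\end{equation}

\begin{lemma}\label{linear}
Under the assumptions of Theorem \ref{vote}, $U_i\prec\rho$,
$W_{ijl}\prec N^{-1/2}$, and
\begin{align}
\tR_l-1&\prec N^{-1/2}, & \tQ_l-p&\prec N^{-1/2},\label{l1}\\
r_{il}-u_i&\prec\omega, & s_{il}-pu_i&\prec\omega,\label{l2}\\
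u_i-U_i&\prec\rho\omega, & q_{ijl}-pu_iu_j-W_{ijl}&\prec\rho\omega.\label{l3}
\end{align}
\end{lemma}

We first compute the drifts. Let $V,V'$ be two of the vectors
$B_l,J_{il},J_{jl},\tJ_l$, with fields $x,x'$ and amplitudes $f,f'$. As long
as the $\tQ_l$ are bounded,
\begin{equation}
N\Delta(V^TV')=xf'+x'f+ff'-(n+n')V^TV'+\mbox{remainder}.
\label{step}
\end{equation}
Here $f=n=0$ for the teacher, $n=xf+f^2/2$ for a member, and $n=\beta+a\eta$
for $\tJ_l$. The remainder has conditional mean $O(1/N)$, and it is
$O(N^{-1/2})$ in every conditional $L^k$ norm. This follows by expanding the
normalization in (\ref{update}), because $|\xi_l|^2$ differs by $O(1)$ in
every $L^k$ from a chi-square variable with $N-O(1)$ degrees of freedom which
is independent of the fields.

Averages over the fields of the teacher and of finitely many members are
smooth functions of the overlaps near zero. Their derivatives are uniformly
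bounded, since they can be taken on the Gaussian density. Reversing both
vectors of member $i$ changes the signs of $x_{il}$ and $f_{il}$. So the
drift of $r_{il}$ is odd under this reversal, and the drift of $q_{ijl}$ is
odd under the reversal of either member. Relative to independent fields, the
leading terms of the density which have these symmetries are, respectively,
\[
\sum_l r_{il}x_{il}y_l\qquad\mbox{and}\qquad
\sum_l q_{ijl}x_{il}x_{jl}
 +\sum_{l,k}r_{il}r_{jk}x_{il}x_{jk}(y_ly_k-\delta_{lk}).
\]
For independent fields and given $y$, the mean of $x_{il}f_{il}$ is $\beta$
and the mean of $x_{i\bl}f_{il}$ is $\eta\tau$. Write $r,q,s$ for the largest
moduli of the respective overlaps. We find
$\av{y_lf_{il}}=\beta r_{il}+a\eta r_{i\bl}+O(r^3)$, for a member
$\av n=\beta+m/2+O(r^2)$, and
\begin{equation}
\av{h_{ijl}}=(2\beta+\beta^2)q_{ijl}+\eta^2q_{ij\bl}
 +\nu(r_{i1}r_{j2}+r_{i2}r_{j1})+O(r^4+qr^2+q^3).
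\label{h}
\end{equation}
If member $j$ is replaced by $\tJ$, the integrand is linear in $\tx$. By
Gaussian regression its average is then exactly linear in $(s,\tR)$ and does
not depend on $\tQ$. As $\tf$ has the same $\beta$ and $\eta$ as $f$,
(\ref{h}) holds with $(s,\tR)$ in place of $(q,r_j)$ and with the error
$O(r^3+sr^2)$. Using also $\av{\tau\tx_1\tx_2}=a\tR_1\tR_2$ and
$\av{\tau y_l\tx_{\bl}}=a\tR_{\bl}$, we obtain, up to terms $O(1/N)$,
\begin{equation}
\begin{aligned}
\langle N\Delta\tR_l\rangle&=a\eta(\tR_{\bl}-\tR_l),\\
\langle N\Delta\tQ_l\rangle&=(\beta^2-m-2\lambda)\tQ_l+\eta^2\tQ_{\bl}
   +2\nu\tR_1\tR_2,\\
\av{N\Delta r_{il}}&=a\eta r_{i\bl}-\tfrac m2r_{il}+O(r^3),\\
\av{N\Delta s_{il}}&=(\beta^2-m-\lambda)s_{il}+\eta^2s_{i\bl}
   +\nu(r_{i1}\tR_2+r_{i2}\tR_1)+O(r^3+sr^2),\\
\av{N\Delta q_{ijl}}&=(\beta^2-m)q_{ijl}+\eta^2q_{ij\bl}
   +\nu(r_{i1}r_{j2}+r_{i2}r_{j1})+O(r^4+qr^2+q^3).
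\end{aligned}
\label{drift}
\end{equation}

We now use variation of constants. The propagator of $u_i$ from $t'$ to $t$
is at most $C\rho(t)/\rho(t')$. All other linear parts in (\ref{UW}) and
(\ref{drift}), including that of $d_i=(r_{i1}-r_{i2})/2$, are symmetric with
nonpositive eigenvalues, since $\beta^2+\eta^2\le m$. Their propagators are
contractions. In these equations, as $\alpha=O(\ln N)$, a forcing term
$\prec F$ contributes $\prec F$ to the solution. By Burkholder's inequality a
martingale difference of size $F$ contributes $\prec FN^{-1/2}$. This gives
$W_{ijl}\prec N^{-1/2}$. The same inequality with the propagator of $u_i$
gives $U_i\prec\rho$.

Fix $0<\gamma<\delta/10$. Stop the process for the pair $i,j$ as soon as $r$
or $s$ exceeds $N^\gamma\rho$, or $q$ exceeds $N^\gamma\omega$, or some
$\tQ_l$ exceeds $p+1$. The following estimates hold up to and including the
stopping time.

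The first two lines of (\ref{drift}) give (\ref{l1}). The forcing of $d_i$ is
$O(N^{3\gamma}\rho^3+1/N)$, which is $O(\omega)$. In the equation for
$s_{il}-pu_i$ the terms proportional to $u_i$ cancel by (\ref{ode}), and by
(\ref{l1}) the remaining forcing is $\prec\omega$. This gives (\ref{l2}). The
difference $u_i-U_i$ has the forcing $O(N^{3\gamma}\rho^3+1/N)$ and
martingale differences of size $N^\gamma\rho$, so it is
$\prec N^{3\gamma}\rho\omega$. Finally,
$r_{i1}r_{j2}+r_{i2}r_{j1}=2u_iu_j-2d_id_j$, and in the equation for
$q_{ijl}-pu_iu_j-W_{ijl}$ the terms proportional to $u_iu_j$ again cancel by
(\ref{ode}). What remains is an initial value $\prec1/N$, a forcing
$\prec\omega^2+N^{4\gamma}\rho^2\omega\le C\rho\omega$, and martingale
differences of size $N^\gamma\rho$. So (\ref{l3}) holds with an extra factor
$N^{3\gamma}$.

Since $N^{3\gamma}\rho\le1$, these estimates imply $r,s\prec\rho$,
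$q\prec\omega$ and $\tQ_l-p\prec N^{-1/2}$. Hence the probability of stopping
by time $\alpha$ is smaller than any power of $N$. As $\gamma$ was arbitrary,
the lemma follows, and with it part (i) of Theorem \ref{vote}. \done

\begin{lemma}\label{gauss}
For four members at time $\alpha$, the joint moments up to order four of the
$U_i/\rho$ and the $\sqrt N\,W_{ijl}$ differ by $o(1)$ from those of a
centered Gaussian family. In this family, variables belonging to different
index sets $\{i\}$ or $\{i,j\}$ are independent, $\E U_i^2=\rho^2$, and
$\E W_{ij1}W_{ij2}=c/N$.
\end{lemma}

By Lemma \ref{linear}, the conditional covariances of the noise terms in
(\ref{UW}) differ by $\prec\rho$ from their values for independent fields.
For independent fields, noise terms with different index sets are
uncorrelated, because one of them is odd and the other is even under the
reversal of some member. Given $y$, the mean of $f_{i1}f_{i2}$ is $\chi\tau$.
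So the noise of $U_i$ has variance $(m+a\chi)/2$, and
\[
\av{h_{ijl}^2}=(1+2\beta+m)^2-2(1+\beta)^2+1,\qquad
\av{h_{ij1}h_{ij2}}=(2\eta+\chi)^2-2\eta^2 .
\]
Apart from their initial values, the normalized variables are sums of
$\alpha N$ noise terms with deterministic weights $O(N^{-1/2})$. Following
Lindeberg, we replace these terms one by one, beginning with the last, by
independent Gaussians with the above covariances. By Taylor expansion each
replacement changes a moment by $\prec\rho/N+N^{-3/2}$, so the total change
is $\prec\rho$. The initial overlaps, multiplied by $\sqrt N$, have the
moments of independent standard normal variables up to $O(N^{-1/2})$. For the
resulting Gaussian recursion, the quantities $\E U_i^2$,
$N\E W_{ij1}W_{ij2}$ and $N\E W_{ijl}^2-1$ obey the equations (\ref{ode}) for
$\rho^2$, $c$ and $\hat c$, discretized with step $1/N$. The discretization
changes the normalized covariances by $o(1)$. \done

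We can now evaluate the vote. Let $[\,\cdot\,]$ denote the average over the
initial condition of one member for a fixed training set. Given the training
set and a new input $\xi$, the $K$ votes are independent, with mean
$v=[\sign(x_1x_2)]$. Let $M=[J_1J_2^T]$, where the subscripts refer to the
branches. Standard normal variables with correlation $q$ satisfy
$\av{\sign x\sign x'}=a\arcsin q$ and $\av{x\sign x'}=\sqrt a\,q$.
Introducing two members $i,j$, we therefore have
\begin{equation}
\E\,(v-a\,\xi_1^TM\xi_2)^2
 =a^2\,\E(\arcsin q_{ij1}\arcsin q_{ij2}-q_{ij1}q_{ij2})\prec\omega^4 .
\label{bilinear}
\end{equation}
Decompose $J_{il}=u_i\tJ_l+Z_{il}$. Since $\tJ$ does not depend on the
initial conditions of the members,
\begin{equation}
M=[u^2]\,\tJ_1\tJ_2^T+\tJ_1[uZ_2]^T+[uZ_1]\tJ_2^T+G,\qquad G=[Z_1Z_2^T].
\label{M}
\end{equation}
Set $k_{ij,l}=Z_{il}^TZ_{jl}=q_{ijl}-u_is_{jl}-u_js_{il}+u_iu_j\tQ_l$. Lemma
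\ref{linear} gives $k_{ij,l}-W_{ijl}\prec\rho\omega$. We write each product
of averages in terms of distinct members and apply Lemma \ref{gauss}. In each
of the following lines the Gaussian expectation vanishes, so that
\begin{align*}
\E([u^2]-\rho^2)^2&=\E(u_1^2-\rho^2)(u_2^2-\rho^2)=o(\omega^2),\\
\E\,|[uZ_l]|^2&=\E\,u_1u_2k_{12,l}=o(\omega^2),\\
\E(\|G\|_F^2-c/N)^2&=\E(k_{12,1}k_{12,2}-c/N)(k_{34,1}k_{34,2}-c/N)
   =o(\omega^4),\\
\E\tr(GG^TGG^T)&=\E\,k_{12,2}k_{23,1}k_{34,2}k_{41,1}=o(\omega^4).
\end{align*}
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will be the
operator norm.

For the rest of the proof $o(\cdot)$ is meant in probability. For any matrix
$F$, the mean square of $\xi_1^TF\xi_2$ is $\|F\|_F^2$. So the first two
lines reduce (\ref{M}) to $\rho^2\tJ_1\tJ_2^T+G$, at the cost of $o(\omega)$
in the bilinear form. Let $G'=\Pi G$, where $\Pi$ projects onto the
orthogonal complement of $B_1$ and $\tJ_1$. By the fourth line,
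$\|G-G'\|_F\le\sqrt2\|G\|=o(\omega)$. We can write
$\xi_1^TG'\xi_2=|G'\xi_2|\,\zeta$, where $\zeta$ is standard normal and
independent of $\xi_2,y_1,\tx_1$ and the training set. For a fixed training
set, $|G'\xi_2|^2$ has mean $\|G'\|_F^2$ and variance at most
$2\tr(GG^TGG^T)$. Hence $|G'\xi_2|=\sqrt{c/N}+o(\omega)$. By (\ref{l1}),
$\tx_l=y_l+\sqrt{p-1}\,z_l+o(1)$ with independent standard normal $z_l$.
Together with (\ref{bilinear}) this yields
\[
v=v_0+o(\omega),\qquad
v_0=a\rho^2\prod_{l=1}^2\big(y_l+\sqrt{p-1}\,z_l\big)+a\sqrt{c/N}\,\zeta\;.
\]
The two terms of $v_0$ are independent, and each is a multiple of a variable
with a fixed continuous distribution. At least one of the two multipliers
exceeds $\omega/C$. So $\omega/|v_0|$ is bounded in probability, and
$v/v_0\to1$.

By the Berry--Esseen theorem the majority is positive with conditional
probability $H(-\sqrt K\,v/\sqrt{1-v^2})+O(K^{-1/2})$. Since $v\to0$ and
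$v/v_0\to1$, the first term is $H(-\sqrt K\,v_0)+o(1)$, uniformly in $K$. For
bounded $K$, both this expression and the true probability tend to $\frac12$.
Thus $\epsilon_{\rm e}=\langle H(\sqrt K\,\tau v_0)\rangle+o(1)$ uniformly in
$K$, including the limit $K=\infty$. The average over $\zeta$ gives
(\ref{curve}). The same calculation with $\sign(\tx_1\tx_2)$ in place of
$\tau$ shows that the vote disagrees with $\tJ$ with probability
$\av{H(Sp|z_1z_2|)}+o(1)$. This gives (iii) and completes the proof of
Theorem \ref{vote}. \done

For the large perceptron ensembles of \cite{Urb99}, voting is also equivalent
to averaging the weight vectors, and one may wonder what becomes of this
second equivalence. Before parity machines are averaged, their signs must be
aligned, much as hidden units are matched when networks are merged
\cite{Ain23}. This can be done without further examples. Let
$\mathsf Q_l=(J_{il}^TJ_{jl})_{i,j}$ be the $K\times K$ overlap matrix, let
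$(e_i)$ be a leading unit eigenvector of $\mathsf Q_1+\mathsf Q_2$, and
define a merged student by $\bar J_l=\sum_ie_iJ_{il}$.

\begin{theorem}\label{merge}
Under the assumptions of Theorem \ref{vote}, and for $K\le N^{1-\delta}$, the
generalization error of the merged student is
\[
\epsilon\!\left(\frac{K\rho^2}{1+pK\rho^2}\right)+o(1).
\]
\end{theorem}

For the linear rule and $K=N^\kappa$ with $0<\kappa<1$, the threshold
(\ref{Ac}) is thus replaced by $1-\kappa$. Merging saves twice as many
examples as voting, and for $\kappa$ close to $1$ it beats the bound of
Theorem \ref{single} by an arbitrarily large factor.

For the proof put $\theta=K\rho^2(\alpha)$. Regard $u,r_l,x_l,f_l$ as vectors
in $\mathbb{R}^K$, and let $\mathsf W_l$ and $\mathsf h_l$ be the matrices
with entries $W_{ijl}$ and $h_{ijl}$ and with zero diagonal. Summing the
entrywise bounds of Lemma \ref{linear} gives, for $t\le\alpha$,
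\begin{equation}
\begin{aligned}
\|\mathsf Q_l-I-puu^T-\mathsf W_l\|&\prec K\rho\omega+\rho^2
   \le CN^{-\delta/2}(1+\theta),\\
|r_l-u|^2&\prec K\omega^2\le CN^{-\delta}(1+\theta).
\end{aligned}
\label{gram}
\end{equation}

We bound $\mathsf W_l$ with the matrix Freedman inequality \cite{Tro11}. It
concerns a martingale of symmetric $K\times K$ matrices which starts at zero
and has increments of norm at most $D$. The probability that its norm reaches
$z$, while its predictable quadratic variation has norm at most $V$, is at
most $2K\exp(-z^2/(2V+2Dz/3))$.

By (\ref{UW}), $\mathsf W_1\pm\mathsf W_2$ is a sum, with deterministic
weights in $[0,1]$, of its initial value and of the increments
$N^{-1}(\mathsf h_1\pm\mathsf h_2)^\circ$. The initial value has norm
$\prec\sqrt{K/N}$, by the usual bounds on the singular values of a Gaussian
matrix. Stop the process when some $\|\mathsf W_l\|$ exceeds $1+\theta$.
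Until then $\|\mathsf Q_l\|\prec1+\theta$ by (\ref{gram}). Apart from its
diagonal, $\mathsf h_l$ equals $XX^T-x_lx_l^T$ with $X=x_l+f_l$. We have
$|X|^2,|x_l|^2\prec K$ and $\langle x_lx_l^T\rangle=\mathsf Q_l$, and
(\ref{h}) gives
\[
\|\langle XX^T\rangle\|\prec\|\mathsf Q_1\|+\|\mathsf Q_2\|+\theta
\prec1+\theta .
\]
So $\|\mathsf h_l\|\prec K$ and
$\|\langle\mathsf h_l^2\rangle\|\prec K(1+\theta)$. We truncate the
increments at $N^\gamma K/N$ and recenter them. Outside an event of
probability smaller than any power of $N$, this changes the sum by less than
any power of $N$. The inequality then gives
$\|\mathsf W_l\|\prec\sqrt{K(1+\theta)/N}$ up to the stopping time. Hence,
with probability tending to one, the process is not stopped, and
$\mathsf Q_l=I+puu^T+o(1+\theta)$ in operator norm.

By passing to subsequences we may assume that $\theta\to0$ or that $\theta$
is bounded away from zero. In the first case $\E|u|^2\to0$, so
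$B_l^T\bar J_l\to0$ while $|\bar J_l|\to1$. In the second case $K\to\infty$,
and Lemmas \ref{linear} and \ref{gauss} show that $|u|^2/\theta$ has mean
$1+o(1)$ and variance $o(1)$. The leading eigenvector is then
$\pm u/|u|+o(1)$. Therefore $B_l^T\bar J_l=\pm\sqrt\theta\,(1+o(1))$, with
the same sign in both branches, and $|\bar J_l|^2=(1+p\theta)(1+o(1))$. In
both cases the claim follows. \done

So on the time scale on which a parity machine with two branches learns, an
online ensemble does improve on the best single student, and no communication
during training is needed for this. For the majority vote with an admissible
rule the number of examples per weight still diverges, in agreement with
\cite{Urb99}. It can be brought down to half of the single student bound, and
the noise which the members share prevents any further gain. We have not
shown that this limit applies to rules outside the admissible class. Nor have
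we treated machines with three or more branches, where the plateau is not
linearly unstable, or fully connected networks. It would be interesting to
know how far a vote can run ahead of its members there.

\begin{thebibliography}{99}

\bibitem{Ain23}
S.~Ainsworth, J.~Hayase, and S.~Srinivasa.
Git Re-Basin: Merging models modulo permutation symmetries.
In {\em ICLR}, 2023.

\bibitem{Arn23}
L.~Arnaboldi, F.~Krzakala, B.~Loureiro, and L.~Stephan.
Escaping mediocrity: how two-layer networks learn hard generalized linear
models with SGD. arXiv:2305.18502.

\bibitem{Ben21}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath.
Online stochastic gradient descent on non-convex losses from high-dimensional
inference. {\em J. Mach. Learn. Res.}, 22(106), 2021.

\bibitem{Ben22}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath.
High-dimensional limit theorems for SGD: Effective dynamics and critical
scaling. In {\em NeurIPS}, 2022.

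\bibitem{Bie96}
M.~Biehl, P.~Riegler, and C.~W{\"o}hler.
Transient dynamics of on-line learning in two-layered neural networks.
{\em J. Phys. A}, 29:4769, 1996.

\bibitem{Bir20}
G.~Biroli, C.~Cammarota, and F.~Ricci-Tersenghi.
How to iron out rough landscapes and get optimal performances: averaged
gradient descent and its application to tensor PCA.
{\em J. Phys. A}, 53:174003, 2020.

\bibitem{Har04}
K.~Hara and M.~Okada.
Ensemble learning of linear perceptron; Online learning theory.
arXiv:cond-mat/0402069.

\bibitem{Kin92}
O.~Kinouchi and N.~Caticha.
Optimal generalization in perceptrons.
{\em J. Phys. A}, 25:6243, 1992.

\bibitem{Mit89}
G.~Mitchison and R.~Durbin.
Bounds on the learning capacity of some multi-layer networks.
{\em Biol. Cybern.}, 60:345, 1989.

\bibitem{Miy04}
S.~Miyoshi, K.~Hara, and M.~Okada.
Analysis of ensemble learning using simple perceptrons based on online
learning theory. arXiv:cond-mat/0403632.

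\bibitem{Pol49}
G.~P\'olya.
Remarks on computing the probability integral in one and two dimensions.
In {\em Proc. Berkeley Symp. Math. Statist. Probab.}, 1949.

\bibitem{Sha04}
L.~Shacham, E.~Klein, R.~Mislovaty, I.~Kanter, and W.~Kinzel.
Cooperating attackers in neural cryptography.
{\em Phys. Rev. E}, 69:066137, 2004.

\bibitem{Sim96}
R.~Simonetti and N.~Caticha.
On-line learning in parity machines.
{\em J. Phys. A}, 29:4859, 1996.

\bibitem{Tro11}
J.~Tropp.
Freedman's inequality for matrix martingales.
{\em Electron. Commun. Probab.}, 16:262, 2011.

\bibitem{Urb99}
R.~Urbanczik.
Online learning with ensembles. arXiv:cond-mat/9907487.

\bibitem{Wei26}
S.~Wei, A.~Damian, and J.~D. Lee.
Improved high-dimensional estimation with Langevin dynamics and stochastic
weight averaging. 2026.

\end{thebibliography}

\end{document}
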